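\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,booktabs,amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}
\DontPrintSemicolon
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Reg}{R_{\mathrm{DES}}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\xhdr}[1]{\vspace{1mm}\noindent{\bf #1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{When Preferences Evolve Slowly:\\ Tight Worst-Case Regret for Bandits with Evolving States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Bandits with Deterministically Evolving States, a model of Khosravi, Paes Leme, Podimata and Tsorvantzis. Rewards are scaled by a hidden state, which moves at rate $\lambda$ toward a target set by the arm played, and regret is measured against the best sequence of $T$ arms. Existing guarantees, including recent ones for general bandits with memory, are linear in $T$ when $\lambda=\Theta(1/T)$. For $K$ arms and every $\lambda\in[0,1]$, we obtain regret $\tO(K\sqrt T+K^3\lambda^{1/2}\min\{T,1/\lambda\}^{5/4})$. For fixed $K$ this is $\tO(\sqrt T)$ whenever $\lambda\ge T^{-2/3}$, and it is always $\tO(T^{3/4})$. We also prove an $\Omega(T^{3/4})$ lower bound with four arms at $\lambda=2/T$. Thus, in the worst case over $\lambda$, the minimax regret is $\widetilde\Theta(T^{3/4})$ for every fixed $K\ge4$.
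\end{abstract}

\section{Introduction}

What a platform shows today changes how its users respond tomorrow. Hohnhold, O'Brien and Tang~\cite{HOT} measured this effect for search ads, where poor ads gradually teach users to stop clicking. Khosravi, Paes Leme, Podimata and Tsorvantzis~\cite{KPPT} turned the observation into a learning problem, \emph{Bandits with Deterministically Evolving States} (B-DES). Arm $i$ has an in-the-vacuum (IV) reward $r_i$ and an end state (ES) $b_i$. Playing it in the hidden state $q$ yields a click with probability $r_iq$ and moves the state to $(1-\lambda)q+\lambda b_i$.

The main theorem of~\cite{KPPT} gives regret $\tO((K/\lambda)^{1/3}T^{2/3})$ for $\lambda$ bounded away from $1$. This is vacuous once the memory $1/\lambda$ is comparable to the horizon, and that paper names sublinear regret at $\lambda=\Theta(1/T)$ as its most important open question. In this regime the learner cannot wait for the state to settle. It gets a single trajectory, and it must learn and steer at the same time.

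\subsection{Our Contributions}

We answer this question with the optimal exponent, and we improve the rate over a wide range of~$\lambda$.

\begin{theorem}\label{thm:main}
For every $K$, $T$ and known $\lambda\in[0,1]$, there is an algorithm with
\[
\Reg(T)=\tO\Big(K\sqrt T+K^3\lambda^{1/2}\min\{T,1/\lambda\}^{5/4}\Big)\le\tO\big(K^3T^{3/4}\big)
\]
on every instance. Conversely, let $K\ge4$ and $2/T\le\lambda\le C/T$ for a constant $C$. Then every algorithm has $\Reg(T)=\Omega(T^{3/4})$ on some instance.
\end{theorem}

\begin{table}[t]
\centering\small
\begin{tabular}{l|c|c|c|c|c}
\toprule
$\lambda\in$ & $[0,T^{-3/2}]$ & $[T^{-3/2},T^{-1}]$ & $[2/T,C/T]$ & $[T^{-1},T^{-2/3}]$ & $[T^{-2/3},1]$\\
\midrule
Earlier & $\sqrt T$ & $\lambda T^2$ & $T$ & $1/\lambda$ & $\sqrt T+1/\lambda$\\
Upper (Thm~\ref{thm:main}) & $\sqrt T$ & $\lambda^{1/2}T^{5/4}$ & $T^{3/4}$ & $\lambda^{-3/4}$ & $\sqrt T$\\
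Lower (Sec.~\ref{sec:lower}) & $\sqrt T$ & $\lambda^{1/3}T$ & $T^{3/4}$ & $\sqrt T+\lambda^{-2/3}$ & $\sqrt T$\\
\bottomrule
\end{tabular}
\caption{Regret for fixed $K\ge4$, up to logarithmic factors. In the first row, the first three entries follow from~\cite{KPPT}. The last two are what the method of~\cite{LJ} gives when adapted to B-DES.}
\label{tab}
\end{table}

Table~\ref{tab} lists the resulting rates. In Section~\ref{sec:general} we obtain regret $\tO(K\sqrt T+K/\lambda)$ by combining known techniques. This settles the upper bound for $\lambda\ge T^{-1/2}$.

The main work, in Section~\ref{sec:slow}, is to pay less than one memory length. We solve a continuous-time relaxation explicitly and show that its solution is H\"older continuous in the horizon, with exponent $1/2$. As a consequence, a learner who knows the parameters to within $\eps$ can play the next $m\le1/\lambda$ rounds at a loss of order $\eps\sqrt{m/\lambda}$. The standard perturbation bound for a plan is of order $\eps/\lambda$. Short bursts of exploration make $\eps$ fall like $m^{-1/2}$, so all epochs of a doubling schedule cost the same.

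In Section~\ref{sec:lower} we show that this trade-off cannot be improved at $\lambda=2/T$. In the hard instances, the correct opening move depends on the end state of an arm that is only worth playing much later.

\subsection{Related Work}

The closest work is~\cite{KPPT}. Besides the theorem above, it gives regret $\tO(K\sqrt T)$ for $\lambda$ within about $T^{-1/2}$ of $1$, and $\tO(\sqrt{KT})+\lambda T^2$ for small $\lambda$.

Choi et al.~\cite{Choi} obtain $\tO(T^{2/3})$ regret for bandits with unknown latent linear dynamics and bilinear rewards, and Hwang et al.~\cite{Hwang} improve this to $\tO(\sqrt T)$. With action dimension $K$ and decay factor $1-\lambda$, the latter bound reads $\tO((K^2\lambda^{-1}+K^{3/2}\lambda^{-5/4})\sqrt T)$. For $d$-dimensional linear bandits with memory $M$, Liu and Jia~\cite{LJ}, improving on~\cite{Ann}, obtain $\tO(d\sqrt T+dM)$. They show that the linear dependence on $M$ is necessary in their model. They do not treat B-DES, but it is linear in the $K^2$ products $r_ib_j$ and has effective memory $\tO(1/\lambda)$, which corresponds to $\tO(K^2\sqrt T+K^2/\lambda)$. None of these bounds is sublinear at $\lambda=\Theta(1/T)$.

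We borrow several tools. Rarely switching optimism is from~\cite{APS}, and its use to make the cost of memory additive appears in~\cite{LJ}. Exploring first and then treating a low-rank bandit as a nearly linear one follows~\cite{Jun,Jedra}. We also use successive and phased elimination~\cite{EMM,LS} and volumetric spanners~\cite{HK,BMV}. Our relaxation resembles the goodwill model of Nerlove and Arrow~\cite{NA}. Its solutions are Pontryagin extremals with the familiar turnpike shape, and we verify them by a sufficiency argument in the style of Mangasarian~\cite{Man}.

\section{Model \& Preliminaries}\label{sec:model}

An instance is a pair $\theta=(r,b)\in[0,1]^K\times[0,1]^K$. The learner knows $K$, $T$ and $\lambda$. In round $t$ it picks an arm $I_t$ and observes only $Y_t\sim\mathrm{Bern}(r_{I_t}q_t)$, where $q_1=1$ and $q_{t+1}=(1-\lambda)q_t+\lambda b_{I_t}$. Unrolling the recursion gives
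\begin{equation}\label{eq:state}
q_t=(1-\lambda)^{t-1}+\langle x_t,b\rangle,\qquad x_t=\lambda\sum_{s<t}(1-\lambda)^{t-1-s}e_{I_s}.
\end{equation}
Let $\OPT$ be the maximum of $\sum_{t\le T}r_{I_t}q_t$ over all sequences of arms. The regret is $\Reg(T)=\OPT-\E\sum_{t\le T}r_{I_t}q_t$.

\xhdr{Notation.} The symbols $O(\cdot)$ and $\lesssim$ hide absolute constants, $C$ and $C_0$ denote large constants, and $\tO$ also hides powers of $\iota=\log T$. We put
\[
N=\min\{T,1/\lambda\},\qquad \mu=\lambda N,\qquad \Lambda=\lambda^{1/2}N^{5/4},\qquad L=\lceil C_0\iota/\lambda\rceil,
\]
so that $(1-\lambda)^L\le T^{-2}$. For a fixed sequence of arms, the total reward is nondecreasing in the initial state, with slope at most $N$. Hence changing one pull changes the sum of the later rewards by at most $\mu$.

For the upper bounds we may assume that $T$ is large and $K\le\sqrt T$. ``With high probability'' means that each individual estimate fails with probability at most $T^{-5}$. By a union bound, failures add $O(1)$ to the regret. If an algorithm is undefined at some step, it continues arbitrarily.

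A \emph{mixture} is a distribution $w$ on $[K]$, and we write $r_w=\langle w,r\rangle$ and $b_w=\langle w,b\rangle$. To \emph{hold} $w$ is to draw arms independently from it. As with the repeated pulls in~\cite{KPPT}, holding lets the state settle. Proofs missing from the main text are in the appendices.

\begin{lemma}\label{lem:hold}
Hold $w$ for $L+n$ rounds, where $n\le T$, and keep the last $n$ observations. Conditionally on the past:
\begin{enumerate}
\item[(i)] their average is $r_wb_w+Z+O(T^{-2})$, where $Z$ is centered and $O(n^{-1/2})$-subgaussian;
\item[(ii)] if $w_i>0$, then with high probability $\frac1{nw_i}\sum_tY_t\mathbf 1\{I_t=i\}$ is within $O\big(\sqrt{\rho\iota/(nw_i)}+\iota/(nw_i)\big)$ of $r_ib_w$, where $\rho=\rmax b_{\max}$.
\end{enumerate}
\end{lemma}

\section{General Evolution Rate Algorithm}\label{sec:general}

This section proves the following bound.

\begin{theorem}\label{thm:general}
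For $\lambda\in(0,1]$, Algorithm~\ref{alg:general} has regret $\tO(K\sqrt T+K/\lambda)$.
\end{theorem}

We first replace the benchmark by a long-run average. Let $W_\theta(n)$ be the best reward over $n$ rounds starting from state $0$, and let $\pi_\theta$ be a sequence attaining $W_\theta(T)$.

\begin{lemma}\label{lem:gain}
There is a continuous function $G(\theta)$ such that $\OPT\le TG(\theta)+1/\lambda$, and, for each $n\le T$, the first $n$ pulls of $\pi_\theta$ earn at least $nG(\theta)-2/\lambda$ under $\theta$ from any state.
\end{lemma}

Next, a short exploration phase makes the rewards nearly linear in $2K$ unknowns.

\begin{lemma}\label{lem:linear}
Suppose $\rho\ge CK\iota/\sqrt T$. In $2K(L+\lceil\sqrt T\rceil)$ rounds one can compute $\hat u\in[0,1]^K$ and $\hat v\in[0,4]^K$ such that, with high probability, some $\vartheta=(u,v')\in[-4,4]^{2K}$ satisfies
\begin{equation}\label{eq:linear}
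|r_ib_j-u_i\hat v_j-\hat u_iv'_j|\le\nu:=C\iota\sqrt{K/T}\qquad\text{for all }i,j.
\end{equation}
\end{lemma}

For the rounds after this phase, define
\[
\phi_t=\big(\langle x_t,\hat v\rangle e_{I_t},\ \hat u_{I_t}x_t\big),\qquad V_t=I+\sum_{s<t}\phi_s\phi_s^\top,\qquad \hat\vartheta_t=V_t^{-1}\sum_{s<t}\phi_sY_s,
\]
with sums over those rounds only. Call $(\theta,\vartheta)\in[0,1]^{2K}\times[-4,4]^{2K}$ \emph{plausible} in round $t$ if it satisfies~\eqref{eq:linear} and $\|\vartheta-\hat\vartheta_t\|_{V_t}\le\beta$. Here $\beta$ is a large multiple of $\iota\sqrt K$.

\begin{algorithm}[ht]
\caption{B-DES, general $\lambda$}\label{alg:general}
Compute $\hat u$ and $\hat v$ as in Lemma~\ref{lem:linear}.\;
\While{rounds remain}{
In the current round $s$, pick a plausible $(\tilde\theta,\tilde\vartheta)$ maximizing $G(\tilde\theta)$.\;
Play $\pi_{\tilde\theta}$ from its beginning, for all rounds $t$ with $\det V_t\le2\det V_s$.\;}
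\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Since $\OPT\le\rho T+1/\lambda$, we may assume that Lemma~\ref{lem:linear} applies. Note that $\|\phi_t\|_2\le5$, so $\log\det V_{T+1}=O(K\iota)$. We use two facts from~\cite[Theorem 1 and Lemma 11]{APS}. For conditionally $1$-subgaussian noise $\eta_s$, with probability $1-\delta$, all $t$ satisfy $\|\sum_{s<t}\phi_s\eta_s\|^2_{V_t^{-1}}\le\log(\det V_t/\delta^2)$. Also, $\sum_t\min\{1,\|\phi_t\|^2_{V_t^{-1}}\}\le2\log\det V_{T+1}$.

By~\eqref{eq:state} and~\eqref{eq:linear}, $|r_{I_t}q_t-\langle\phi_t,\vartheta\rangle|\le2\nu$. So $\|\vartheta-\hat\vartheta_t\|_{V_t}\le O(\sqrt{K\iota})+\|\vartheta\|_2+2\nu\sqrt T\le\beta$, and the true pair is always plausible. By Lemma~\ref{lem:gain}, an episode of length $n$ then has $\sum_t\tilde r_{I_t}\langle x_t,\tilde b\rangle\ge nG(\theta)-2/\lambda$. Within the episode, $V_s\preceq V_t$ and $\det V_t\le2\det V_s$ imply $V_t\preceq2V_s$. Thus
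\[
\tilde r_{I_t}\langle x_t,\tilde b\rangle-r_{I_t}q_t\le\min\big\{1,\ 3\nu+2\sqrt2\,\beta\|\phi_t\|_{V_t^{-1}}\big\}.
\]
By Cauchy--Schwarz, these terms sum to $O(\nu T+\beta\sqrt{TK\iota})=\tO(K\sqrt T)$. There are $O(K\iota)$ episodes, and the exploration phase has length $\tO(K\sqrt T+K/\lambda)$.
\end{proof}

\xhdr{Interpreting the bound.} Up to logarithms, it is at most $(K/\lambda)^{1/3}T^{2/3}$ whenever that quantity is below $T$ and $T\ge K^4\lambda^2$. The term $K/\lambda$ still charges a full memory length for each change of plan. The next section avoids this charge.

\section{\emph{Slow} State Evolution: $\lambda\in[0,T^{-1/2}]$}\label{sec:slow}

Together with Theorem~\ref{thm:general}, the following gives the upper bound of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:slow}
For $\lambda\le T^{-1/2}$, Algorithm~\ref{alg:slow} has regret $\tO(K\sqrt T+K^3\Lambda)$.
\end{theorem}

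We first solve a relaxation with known parameters, then show how to plan with approximate ones, and finally explain how to estimate them.

\subsection{Relaxation: Continuous Time}\label{sec:fluid}

A \emph{control} is a piecewise constant map $w$ from $[0,S]$ to mixtures. From an initial state $y\in(0,2]$, its state, costate and value are
\[
\dot q=b_w-q,\quad q(0)=y,\qquad p(t)=\int_t^Se^{t-s}r_{w(s)}\,ds,\qquad J(w;y)=\int_0^Sr_wq\,dt.
\]
Let $U(y,S)=\sup_wJ(w;y)$. We add a subscript $\theta$ when the instance varies. Always $q\le2$ and $0\le p\le\rmax\min\{1,S\}$. By Fubini's theorem, $J=yp(0)+\int pb_w\,dt$. Therefore
\begin{equation}\label{eq:grad}
\frac{\partial J}{\partial y}=p(0),\qquad \nabla_rJ=\int qw\,dt,\qquad \nabla_bJ=\int pw\,dt,
\end{equation}
and, for a second control $w'$ with state $q'$,
\begin{equation}\label{eq:swap}
J(w';y)-J(w;y)=\int\big[q'(r_{w'}-r_w)+p(b_{w'}-b_w)\big]dt.
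\end{equation}
One round corresponds to time $\gamma=-\log(1-\lambda)\in[\lambda,2\lambda]$. To \emph{follow} a control is to draw $I_t$ from the mixture $\lambda^{-1}\int_0^\gamma e^{s-\gamma}w((t-1)\gamma+s)\,ds$.

\begin{lemma}\label{lem:round}
Let $0<\lambda\le1/2$. A sequence of arms, viewed as a control, earns $J/\gamma+O(\lambda T)$. So does following a fixed control, in expectation. If a learner first pulls arms without randomizing, and then follows a control chosen adaptively in $O(\iota)$ batches, it earns $\E J/\gamma+O(\lambda T)+\tO(\sqrt T)$ in expectation.
\end{lemma}

\xhdr{Prices.} Let $g=\max_wr_wb_w$, and assume $g>0$. Fix a maximizer $w^\star$, with parameters $(r^\star,b^\star)$, and let $\kappa^\star=r^\star/b^\star$. First-order optimality says that
\begin{equation}\label{eq:tangent}
r_w/r^\star+b_w/b^\star\le2\qquad\text{for all mixtures }w.
\end{equation}
For a \emph{price} $\kappa\ge0$, let $h(\kappa)=\max_i(r_i+\kappa b_i)$, and call the maximizing arm \emph{active}, breaking ties by index. By~\eqref{eq:tangent}, $w^\star$ attains $h(\kappa^\star)=2r^\star$. As $\kappa$ grows, the active arm's ES does not decrease and its IV reward does not increase. So for $\kappa<\kappa^\star$, the active arm $i$ has $b_i\le b^\star$ and $r_i\ge r^\star\ge\rmax/2$. On this range define
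\[
F(\kappa)=\frac{h(\kappa)^2}{4\kappa},\qquad \psi(\kappa)=\frac{r_i-\kappa b_i}{r_i+\kappa b_i}=\sqrt{1-\frac{r_ib_i}{F(\kappa)}}\in(0,1].
\]
Then $\psi$ is nonincreasing and $d\log F/d\log\kappa=-\psi$. In particular, $F$ decreases strictly from $F(0)=\infty$ to $F(\kappa^\star)=g$.

\xhdr{Regular paths.} A \emph{level} is a number $H\ge g$ such that $H>r_ib_i$ for every arm active on $(0,\kappa^\star)$. Every $H>g$ is a level. Given a level and $\xi\in[-1,1)$, define $\kappa\in[0,\kappa^\star]$, $q$ and $p$ by
\begin{equation}\label{eq:curve}
F(\kappa)=\frac H{1-\xi^2},\qquad q=\frac{2H}{(1-\xi)h(\kappa)},\qquad p=\kappa q=\frac{(1+\xi)h(\kappa)}2.
\end{equation}
Here $\psi^2=1-(1-\xi^2)r_ib_i/H$. So $\psi$ is bounded away from zero, and $\psi>|\xi|$ for $|\xi|<1$.

A \emph{regular path} starts at some $\xi_0$, plays the active arm, and moves according to
\[
\dot\xi=-(1-\xi)\psi
\]
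until $\xi=-1$. If $H=g$, it may also \emph{pause} at $\xi=0$ for any length of time, playing $w^\star$ with $(q,p)=(b^\star,r^\star)$.

Differentiating~\eqref{eq:curve} logarithmically, and using $\kappa b_i/h=(1-\psi)/2$, gives
\begin{equation}\label{eq:ode}
\frac{\dot\kappa}\kappa=\frac{2\xi}{1+\xi},\qquad \frac{\dot q}q=\frac{1-\psi}{1+\xi}-1=\frac{b_i}q-1,\qquad \frac{\dot p}p=1-\frac{1+\psi}{1+\xi}=1-\frac{r_i}p.
\end{equation}
As $p$ ends at $0$, the functions $q$ and $p$ are the state and costate of the control played. Also $\dot q<0$ outside a pause. So $q$ increases strictly with $\xi$, from $H/\rmax$ to $\infty$, and the level and initial state determine $\xi_0$.

At a fixed $\xi$, lowering $H$ raises $\kappa$ and lowers $q$. It cannot lower $p$ or raise $\psi$. This gives a comparison that we use repeatedly.
\begin{itemize}
\item[$(\ast)$] Of two regular paths from the same state, the one with the lower level starts at a larger $\xi_0$. At each $\xi$ it moves no faster and has no smaller costate.
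\end{itemize}
Call $(y,S)$ \emph{regular} if some regular path starts at state $y$ and has duration $S$.

\begin{lemma}\label{lem:opt}
A regular path $w$ is optimal. More precisely, every control $w'$ with the same initial state and duration satisfies
\[
J(w;y)-J(w';y)=\int_0^S\Big[q'\,\Gamma+\frac{h(\kappa)}{2q}(q'-q)^2\Big]dt,\qquad\Gamma=h(\kappa)-r_{w'}-\kappa b_{w'}\ge0.
\]
\end{lemma}

\begin{proof}
Let $d=q'-q$, so that $b_{w'}-b_w=\dot d+d$. Substituting $p=\kappa q'-\kappa d$ in~\eqref{eq:swap} shows that the left side is $\int[q'\Gamma+\kappa d(\dot d+d)]$. Since $d(0)=\kappa(S)=0$, integration by parts turns the second term into $\int(\kappa-\dot\kappa/2)d^2$. By~\eqref{eq:curve} and~\eqref{eq:ode}, $\kappa-\dot\kappa/2=\kappa/(1+\xi)=h/(2q)$.
\end{proof}

\begin{lemma}\label{lem:regular}
Regular paths have the following properties.
\begin{enumerate}
\item[(a)] The control has at most $2K+1$ constant pieces, each with $r_w\ge\rmax/2$.
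\item[(b)] If $y>b^\star$, then $(y,S)$ is regular for every $S$. If $(y,S)$ is regular, then so are $(y,S-t)$ and $(q(t),S-t)$ for $0\le t\le S$.
\item[(c)] If $(y,S)$ is regular and $S\ge S_1\ge C_0\iota$, then $y\ge b^\star-T^{-2}$ and $U(y,S)\le U(y,S_1)+(S-S_1)(g+1/T)$.
\end{enumerate}
\end{lemma}

\subsection{Planning with Approximate Parameters}

The next lemma is the source of the exponent $3/4$. It says that lengthening the horizon by $\tau$ changes the optimal use of the arms by only $O(\sqrt\tau)$.

\begin{lemma}\label{lem:holder}
Let $w,w'$ be regular paths from the same state $y$, with durations $S$ and $S+\tau$, where $0<\tau\le1$. Put $\sigma=\min\{1,S+\tau\}$. Then
\[
\Big\|\int q'w'-\int qw\Big\|_1\lesssim\sqrt{\tau\sigma},\qquad\Big\|\int p'w'-\int pw\Big\|_1\lesssim\rmax\,\sigma\sqrt{\tau\sigma}.
\]
\end{lemma}

\begin{proof}
Primes refer to the long path. By $(\ast)$, $H'\le H$. If $H'=H$, the paths differ only by a pause of length $\tau\le\sigma$, and we are done. So let $\eta=1-H'/H>0$. The short path then has no pause. We match the two paths in three ways.

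\emph{Step 1: equal states.} By~\eqref{eq:curve}, $H=qh(\kappa)-\kappa q^2$. Consider a state $q$ visited by both paths, at which the short path plays arm $i$. Then
\[
H=qr_i+\kappa q(b_i-q),\qquad H'\ge qr_i+\kappa'q(b_i-q).
\]
Since $b_i\le q$ and $H'<H$, we get $\kappa'>\kappa$. So the long path uses an ES at least as large, and descends through $q$ no faster. It follows that $q'(t)\ge q(t)$ for $t\le S$, and so $\int q'\ge\int q$. Also $H'/\rmax=q'(S+\tau)\ge e^{-\tau}q(S)=e^{-\tau}H/\rmax$, which gives
\begin{equation}\label{eq:eta}
\eta\le1-e^{-\tau}\le\tau.
\end{equation}

\emph{Step 2: equal prices.} For $s\in[0,1]$, let $s^+=\sqrt{s^2+\eta(1-s^2)}$. By~\eqref{eq:curve}, the point $\pm s^+$ at level $H'$ has the same price as its \emph{partner} $\pm s$ at level $H$. Let $x=\max\{0,-\xi_0\}$, which is the least value of $|\xi|$ on the short path. Let $E$ be the set of times at which $|\xi'|\le x^+$.

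Outside $E$, every point of the long path has its partner on the short path. For a negative point, this holds because $-s<-x\le\xi_0$. For a positive point, it holds because the partner's state $(1+s)h/(2\kappa)$ is at most $(1+s^+)h/(2\kappa)\le y$. By~\eqref{eq:ode},
\[
q\,dt=\frac{h(\kappa)}{4\kappa^2}\cdot\frac{(1+\xi)^2}{|\xi|}\,|d\kappa|,\qquad p\,dt=\kappa q\,dt.
\]
Both $(1+s)^2/s$ and $(1-s)^2/s$ decrease on $(0,1)$, and partners play the same arm. Hence $\int_{E^c}q'w'\le\int qw$ and $\int_{E^c}p'w'\le\int pw$, coordinate by coordinate. On the other hand, $\int q'\ge\int q$ by Step~1, and $\int p'\ge\int p$ by $(\ast)$. So the two norms in the lemma are at most $2\int_Eq'$ and $2\int_Ep'$. It remains to show that $|E|\lesssim\sqrt{\tau\sigma}$.

\emph{Step 3: equal $\xi$.} By $(\ast)$, the long path spends at least as much time as the short path in any set of values of $\xi$, and the total excess is $\tau$. Thus $|E|\le\tau+A$, where $A$ is the time the short path spends in $\{x\le|\xi|\le x^+\}$. Let $f(s)$ and $\bar f(s)$ be the values of $1/\psi$ at $|\xi|=s$, at levels $H$ and $H'$ respectively. Both functions are nonincreasing, and
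\[
1\le f(s)\le\bar f(s)\le1/s,\qquad\bar f(s^+)=f(s).
\]
Note also that $s^+-s=\eta(1-s^2)/(s+s^+)$ is decreasing in $s$ and at most $\sqrt\eta$.

If $x\ge1/2$, the short path has only negative $\xi$. Then $A\le2(x^+-x)\le2\eta\le2\tau$, which suffices.

Suppose $x<1/2$. The short path crosses $[-1,-1/2]$ at speed at most $2$, so $\sigma\ge1/4$. By~\eqref{eq:eta}, $(x^+)^2\le1-3/(4e)$, so $A\lesssim\sqrt\eta\,f(x)$. Let $a=\frac12\sqrt{\eta/\tau}\le\frac12$. We claim that $f(x)\le4/a$. This gives $A\lesssim\sqrt\tau$ and finishes the proof.

The claim is clear if $x\ge a$. Otherwise let $\delta=a^+-a$. Since $a^+\le a+\sqrt\eta\le3a$, we have $\delta\ge3\eta/(16a)$. For $s\le a$ we have $s+\delta\le s^+$. So $\bar f(s+\delta)\ge f(s)$ on $[x,a]$, and $\bar f\ge f(x)$ on $[x,x+\delta]$. Counting the excess time only on $\xi\in[-a-\delta,-x]$, where $1/(1-\xi)\ge1/2$, we get
\[
2\tau\ge\int_x^{a+\delta}(\bar f-f)\ge\delta f(x)-\int_a^{a+\delta}f\ge\delta\Big(f(x)-\frac1a\Big).
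\]
Hence $f(x)\le1/a+32a\tau/(3\eta)=11/(3a)$.
\end{proof}

Our planning rule is to follow the plausible instance whose state falls the least. For a set $\Theta$ of instances, let $\bar r$ be the supremum of their IV rewards. The \emph{width} of $\Theta$ is
\[
\sup_{\theta,\theta'\in\Theta}\big(\|r-r'\|_\infty+\mu\bar r\|b-b'\|_\infty\big).
\]
All durations below satisfy $S\le\gamma T$, so $\min\{1,S\}\le2\mu$ and $p\le2\mu\bar r$. By~\eqref{eq:grad}, the value of a control of duration $S$ varies by at most $2\eps S$ over a convex set of width $\eps$.

\begin{lemma}[Cautious planning]\label{lem:plan}
Let $\Theta\subseteq(0,1]^{2K}$ be convex with width at most $\eps$. Let $(y,S)$ be regular for every $\theta\in\Theta$, with path $q^\theta$, and let $\tau\le\min\{1,S\}$. Put $z=\sup_{\theta\in\Theta}q^\theta(\tau)$. Choose $\tilde\theta\in\Theta$ with $q^{\tilde\theta}(\tau)\ge z-1/T$, and let $w$ be its control restricted to $[0,\tau]$. Then for every $\theta\in\Theta$, the pair $(z,S-\tau)$ is regular and
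\begin{equation}\label{eq:plan}
U_\theta(y,S)-U_\theta(z,S-\tau)\le J_\theta(w;y)+O(\eps\sqrt{\tau\mu}).
\end{equation}
Moreover, under $\theta$ the control $w$ ends within $\tau\|b-\tilde b\|_\infty+1/T$ of $z$.
\end{lemma}

\begin{proof}
For each $\theta\in\Theta$ we have $q^\theta(\tau)\le z\le y$, so its path visits $z$ at some time $\tau_\theta\le\tau$. By Lemma~\ref{lem:regular}(b), both $(z,S-\tau_\theta)$ and $(z,S-\tau)$ are regular for $\theta$.

Let $D(\theta)$ be the left side of~\eqref{eq:plan}. Since $U$ is nondecreasing in the state,
\[
D(\tilde\theta)\le J_{\tilde\theta}(w;y)\le J_\theta(w;y)+2\eps\tau.
\]
Along the segment from $\tilde\theta$ to $\theta$, both terms of $D$ are Lipschitz. Wherever such a term is differentiable, its derivative is that of $J$ at an optimal control, since $J$ touches it from below.

Fix a point $\theta'$ of the segment. Its optimal control for $(y,S)$ consists of a piece of length $\tau_{\theta'}\le\tau$, followed by the regular path for $(z,S-\tau_{\theta'})$. Lemma~\ref{lem:holder} compares this path with the one for $(z,S-\tau)$. By~\eqref{eq:grad}, the derivative of $D$ along the segment is $O(\eps\tau+\eps\sqrt{\tau\mu})$ almost everywhere. Integrating and using $\tau\le2\mu$ gives~\eqref{eq:plan}. The last claim follows from the state equation.
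\end{proof}

\subsection{Estimating the IV Rewards and ES}

The IV rewards can be learned at the start, while the state is still near $1$. We use \emph{successive elimination}: pull the surviving arms in turn, and after $n$ passes drop each arm whose empirical mean trails the best by more than $2c_n+3\mu$, where $c_n=C\sqrt{\iota/n}$.

\begin{lemma}\label{lem:elim}
Run successive elimination for $T_0\le T$ rounds. With high probability, an optimal sequence uses only surviving arms, and $\sum_{t\le T_0}(\rmax-r_{I_t}q_t)\lesssim\sqrt{KT\iota}+\mu T_0$. If $T_0=K\lceil\lambda^{-2/3}\rceil$, then in addition every survivor $i$ satisfies $\rmax-r_i\lesssim\mu+\sqrt\iota\,\lambda^{1/3}$, and its empirical mean satisfies $|\hat r_i-r_i|<\eps_r:=CK\sqrt\iota\,\lambda^{1/3}$.
\end{lemma}

To learn $b_j$, we play a short burst of arm $j$ and measure the resulting jump in the state. The measurement takes much longer than the burst, but it uses a mixture that we wanted to play anyway.

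\begin{lemma}[Burst test]\label{lem:burst}
Let $B\le\ell\le1/(2\lambda)$ be positive integers. Hold $w$ for $2\ell$ rounds, pull arm $j$ for $B$ rounds, and hold $w$ for $2\ell$ more rounds. From any starting state, this yields an estimate $Z_j$ such that, with high probability,
\[
|Z_j-r_wb_j|<\zeta(\ell):=\frac{C\sqrt\iota}{\lambda B\sqrt\ell}.
\]
\end{lemma}

Once the parameters are known to within $\eps$, planning with them loses $O(\eps)$ per round. This is good enough if $O(L)$ rounds remain. Otherwise we insert into the plan a long stretch that searches for the best stationary mixture. All its candidates are nearly optimal, and this reduces the cost of a switch between them to $\tO(\eps/\lambda)$.

\begin{lemma}[Completion]\label{lem:finish}
Let $T'$ rounds remain. Let $\Theta\subseteq(0,1]^{2K}$ be convex with width at most $\eps$, where $\eps\ge1/T$, and let its closure contain the true instance $\theta$. Suppose $(y,\gamma T')$ is regular throughout $\Theta$. Whatever its actual state, the learner can choose and follow a control $w$, in $O(\iota)$ batches, such that with high probability
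\[
U_\theta(y,\gamma T')-J_\theta(w;y)\le\gamma\cdot\tO(K\sqrt T+K^2\eps N).
\]
\end{lemma}

Algorithm~\ref{alg:slow} combines these steps, with parameters
\[
B=\lceil N^{3/4}\mu^{-1/2}\rceil,\qquad\ell_k=2^kB,\qquad m_k=21K^2\ell_k,\qquad T_0=K\lceil\lambda^{-2/3}\rceil.
\]
For $\lambda>0$ we have $\mu B\le2\Lambda$ and $N^{3/2}/B\le\Lambda$.

\begin{algorithm}[ht]
\caption{B-DES, slow evolution}\label{alg:slow}
\If{$\lambda=0$ or $m_0>N/4$}{For all $T$ rounds, run successive elimination if $\lambda T\le1$ and Algorithm~\ref{alg:general} otherwise. Stop.\;}
Run successive elimination for $T_0$ rounds, and keep only the survivors.\;
Let $\Theta_0$ be the instances with entries in $(0,1]$ and $\|r-\hat r\|_\infty<\eps_r$. Set $y_0=1+1/T$ and $k=0$.\;
\While{$m_k\le N/4$}{
Apply Lemma~\ref{lem:plan} to $\Theta_k$ and $y_k$, with $S=\gamma\cdot(\text{rounds left})$ and $\tau=\gamma m_k$. Set $y_{k+1}=z$.\;
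Follow the resulting control for $m_k$ rounds. Inside its longest piece, with mixture $w$, overwrite $B$ rounds per arm $j$ to run disjoint burst tests with $\ell=\ell_k$.\;
Set $\Theta_{k+1}=\{\theta\in\Theta_k:|\hat r_wb_j-Z_j|<\zeta(\ell_k)+\eps_r\text{ for all }j\}$ and $k\gets k+1$.\;}
Apply Lemma~\ref{lem:finish} to $\Theta_k$ and $y_k$.\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
\emph{The first branch.} If $\lambda=0$, Lemma~\ref{lem:elim} gives regret $\tO(\sqrt{KT})$. Otherwise $m_0>N/4$ implies $\mu N\lesssim K^2\Lambda$. If $\lambda T\le1$, Lemma~\ref{lem:elim} gives regret $\tO(\sqrt{KT}+\mu N)$. If $\lambda T>1$, then $\mu=1$, and Theorem~\ref{thm:general} gives $\tO(K\sqrt T+K\mu N)$.

\emph{Feasibility.} From now on $m_0\le N/4$. Then $B\le N$, which implies $N\ge\lambda^{-2/3}$. Consequently
\[
\lambda^{1/3}\le\mu,\qquad\lambda^{1/3}N\le\Lambda,\qquad T_0\le KB\le N/4.
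\]
In particular, the survivors' IV rewards differ by $O(\sqrt\iota\mu)$. The epochs take at most $N/2$ rounds in total, so they fit in the horizon. The pair $(y_0,S)$ is regular by Lemma~\ref{lem:regular}(b), and Lemma~\ref{lem:plan} preserves regularity. By Lemma~\ref{lem:regular}(a), the longest piece in epoch $k$ contains at least $m_k/(3K)-2\ge5K\ell_k$ whole rounds, so the tests fit.

\emph{Widths.} With high probability, the true instance satisfies all the strict inequalities that define $\Theta_k$. So it lies in the closure of this convex set, and the inequalities of Lemma~\ref{lem:plan} extend to it by continuity. By Lemma~\ref{lem:regular}(a), the mixture used in a test has $\bar r\le2\hat r_w+4\eps_r$. So for $k\ge1$, the width of $\Theta_k$ is $O(\eps_r+\mu\zeta(\ell_{k-1}))$. As $m_k\le N/2$, this is at most
\[
\eps_k:=\frac{CK\sqrt\iota\,\Lambda}{\sqrt{m_kN}}.
\]
When the loop ends, $m_k>N/4$, so $\eps_kN=\tO(K\Lambda)$. We use this $\eps_k\ge1/T$ in the last line of the algorithm.

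\emph{Regret.} By Lemmas~\ref{lem:round} and~\ref{lem:elim},
\[
\OPT\le T_0\rmax+U(y_0,\gamma(T-T_0))/\gamma+O(\sqrt T),
\]
where $U$ refers to the survivors. The first $T_0$ rounds earn $T_0\rmax-\tO(\sqrt{KT}+K\Lambda)$. By Lemma~\ref{lem:round}, it remains to compare $U(y_0,\gamma(T-T_0))$ with the value of the control followed after round $T_0$. We fix the realization of this control and modify it in two ways, dividing all costs by $\gamma$.

First, undo the bursts. By~\eqref{eq:swap}, this changes the value by $O(\sqrt\iota\mu KB)=\tO(K\Lambda)$ per epoch.

Second, reset the state to $y_k$ at the start of epoch $k$, for $k=0,1,\dots$ in turn, and likewise at the start of the completion. We bound each reset by~\eqref{eq:grad}. The first costs $O(\mu T_0+1)$, because the state after $T_0$ rounds is at least $1-\lambda T_0$. By the last claim of Lemma~\ref{lem:plan}, the reset after epoch $0$ costs $O(\mu m_0+1)$, and the reset after epoch $k\ge1$ costs $O(\eps_km_k+1)$.

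Now the value is a sum over the epochs and the completion, and~\eqref{eq:plan} telescopes. Epoch $k\ge1$ contributes an error of
\[
O\big(\eps_k\sqrt{\gamma m_k\mu}/\gamma\big)=O\big(\eps_k\sqrt{m_kN}\big)=\tO(K\Lambda).
\]
For epoch $0$ we use a direct bound in place of~\eqref{eq:plan}. Substitute its control for the beginning of the optimal control, and then reset the state to $y_1$. By~\eqref{eq:swap} and~\eqref{eq:grad}, the error is $O(\sqrt\iota\mu m_0+1)=\tO(K^2\Lambda)$. There are $O(\iota)$ epochs, and the completion contributes $\tO(K\sqrt T+K^3\Lambda)$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We now prove the second half of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lower}
For every $C\ge2$ there is $c>0$ with the following property. For all large $T$, all $K\ge4$ and all $\lambda\in[2/T,C/T]$, every algorithm has $\Reg(T)\ge cT^{3/4}$ on some instance.
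\end{theorem}

In this proof, constants may depend on $C$. Let $S=\gamma T\in[2,2C]$. For a small $\Delta>0$, we define two instances, indexed by $j\in\{0,1\}$:
\[
\begin{array}{c|cccc}
\text{arm}&1&2&3&4\\\hline
r_i&1&0.925&1.025-\alpha&r_3-\bar\kappa\Delta\\
b_i&0&0.1&\alpha&\alpha+\Delta+j\Delta^3
\end{array}
\]
Any further arms copy arm $2$. The number $\alpha\in(0.1,0.4)$ solves
\begin{equation}\label{eq:alpha}
e^S=\frac{144}{49}\cdot\frac{0.625-\alpha}{0.4-\alpha}.
\end{equation}
The right side increases from $36/7<e^2$ to $\infty$, so $\alpha$ exists and stays in a compact subset of $(0.1,0.4)$.

With arms $1,2,3$ alone, the active arm changes at prices $3/4$ and $1$. We have $F(1)>1/4$ and $F(r_3/b_3)=g=r_3b_3<1/4$. Let $\bar\kappa\in(1,r_3/b_3)$ solve $F(\bar\kappa)=1/4$. Arm $4$ takes over from arm $3$ at price $\bar\kappa/(1+j\Delta^2)$. For small $\Delta$, both instances have $g<1/4$.

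The two instances differ by $\Delta^3$, but we show that their optimal paths start at prices that differ by order $\Delta^2$.

\begin{lemma}\label{lem:prices}
The regular path for $(1,S)$ starts with $\kappa=3/4$ and $\xi=1/2$ in instance $0$. It starts with $\kappa\le3/4-c_1\Delta^2$ in instance $1$, for a constant $c_1>0$.
\end{lemma}

\begin{proof}
Let $S_j(H)$ be the duration of the level-$H$ path from state $1$ in instance $j$. At a breakpoint $\kappa$, the state solves $\kappa q^2-h(\kappa)q+H=0$. At $H=1/4$ in instance $0$, the path starts at $\kappa=3/4$ and $\xi=1/2$, and its price peaks at $\bar\kappa$. It plays arms $2,3,2,1$, passing through the states $1,\frac58,\frac25,\frac13,\frac14$. By~\eqref{eq:alpha},
\[
S_0(1/4)=\log\frac{12}7+\log\frac{0.625-\alpha}{0.4-\alpha}+\log\frac97+\log\frac43=S.
\]
This proves the first claim. For $H$ slightly above $1/4$, the path plays arms $1,2,3,2,1$. Its switching states are simple roots of the quadratics above, so $S_0(H)\ge S-O(H-1/4)$.

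Take $H=1/4+c_1\Delta^2$. Since $\psi$ is bounded away from zero near $\bar\kappa$, we have $F(\bar\kappa/(1+\Delta^2))\ge1/4+\Omega(\Delta^2)$. So, for all small $c_1$, instance $1$ plays arm $4$ on an interval of $\xi$ around $0$ of length at least $c_2\Delta$, where $c_2$ does not depend on $c_1$. Outside this interval the two level-$H$ paths agree.

Inside the interval, instance $0$ plays arm $3$, and at equal $\xi$ instance $1$ has a price at least as large. Both prices exceed $1$. Thus $\chi=\kappa b_i/r_i$ is larger in instance $1$ by at least $\Delta$, and $1/\psi=(1+\chi)/(1-\chi)$ is larger by at least $2\Delta$. Since $1/(1-\xi)\ge1/2$,
\[
S_1(H)\ge S_0(H)+c_2\Delta^2\ge S-O(c_1\Delta^2)+c_2\Delta^2>S
\]
for small $c_1$. By $(\ast)$, the path of duration $S$ in instance $1$ has a level $H_1>H$. Its initial price is $1-H_1$, because $\kappa=1-H_1$ and $\xi=1-2H_1$ satisfy~\eqref{eq:curve} with $h=q=1$.
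\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We run the algorithm on the two instances with all IV rewards halved. This halves all values. Since $q_t\ge e^{-S}$, it also keeps all Bernoulli means away from $0$ and $1$. Prices still refer to the unscaled instances. By Lemmas~\ref{lem:round} and~\ref{lem:opt}, the regret is $\Omega(\E\int\Gamma\,dt/\gamma)-O(1)$.

Let $m=\lfloor c_3\Delta^2T\rfloor$ for a small constant $c_3$, and call rounds $m+1,\dots,2m$ the \emph{window}. Lemma~\ref{lem:prices} and~\eqref{eq:ode} give the following.
\begin{itemize}
\item In instance $0$, the price initially rises at rate $1/2$. So arm $1$ has $\Gamma=\Omega(\Delta^2)$ in the window. The price stays below $0.8$ during the first $2m$ rounds, so arm $4$ has $\Gamma=\Omega(1)$ in those rounds.
\item In instance $1$, the bound $\dot\kappa\le\kappa$ keeps the price below $3/4-c_1\Delta^2/2$ in the window. So every arm other than $1$ has $\Gamma=\Omega(\Delta^2)$ there.
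\end{itemize}
Let $n=\lceil\Delta^4T\rceil$. Let $\mathcal E$ be the event that arm $4$ is pulled at most $n$ times in the first $2m$ rounds, and arm $1$ is pulled in at most half of the window. The regret is $\Omega(\Delta^4T)\Pr_0[\mathcal E^c]-O(1)$ in instance $0$, and $\Omega(\Delta^4T)\Pr_1[\mathcal E]-O(1)$ in instance $1$.

Stop the interaction after round $2m$, or as soon as arm $4$ is selected for the $(n+1)$st time. The stopped history determines $\mathcal E$. Along any such history, the states in the two instances differ by at most $\lambda n\Delta^3$. By the chain rule, the KL divergence between the two stopped laws is
\[
O\big(m(\lambda n\Delta^3)^2\big)=O(\Delta^{16}T).
\]
Take $\Delta=c_4T^{-1/16}$ with $c_4$ small. Pinsker's inequality gives $\Pr_0[\mathcal E^c]+\Pr_1[\mathcal E]\ge1/2$. So one of the two regrets is $\Omega(\Delta^4T)=\Omega(T^{3/4})$.
\end{proof}

Simpler instances give the rest of Table~\ref{tab}.

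\begin{proposition}\label{prop:lower}
For $2\le K\le T$ and every $\lambda$, the minimax regret is $\Omega(\sqrt{KT}+\mu\min\{T,\lambda^{-2/3}\})$. For $\lambda=1$, $K\ge8$ and $T=\lfloor K^2/16\rfloor$, it is $\Omega(K\sqrt T)$.
\end{proposition}

\section{Discussion}

For a fixed number $K\ge4$ of arms, the worst-case regret of B-DES is $\widetilde\Theta(T^{3/4})$, and it is attained when the memory is a constant fraction of the horizon. Three questions remain open.

First, our bounds do not match at every $\lambda$. They are tight in $T$ for $\lambda\le T^{-3/2}$, for $\lambda\in[2/T,C/T]$ and for $\lambda\ge T^{-2/3}$. The other two columns of Table~\ref{tab} have gaps, and the $T^{3/4}$ lower bound does not cover two or three arms.

Second, we have not optimized the factor $K^3$. By Proposition~\ref{prop:lower}, the term $K\sqrt T$ in Theorem~\ref{thm:general} cannot be replaced by $K^a\sqrt T$ with $a<1$. A leading term of $\sqrt{KT}$ may still be possible when $T$ is much larger than $K^2$.

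Third, our guarantees are statistical and assume that $\lambda$ is known. Both algorithms optimize over a set of instances, and we do not claim a running time polynomial in $K$. It would be useful to reach the same rates efficiently and without knowing $\lambda$.

\appendix

\section{Appendix for Section~\ref{sec:model}}

\begin{proof}[Proof of Lemma~\ref{lem:hold}]
Over the last $n$ rounds, the average of $q_t-b_w$ equals $\frac1n\sum_sa_s(b_{I_s}-b_w)+O(T^{-2})$. Here $s$ ranges over the whole hold, and the $a_s\in[0,1]$ are deterministic with sum at most $n$. By Hoeffding's lemma, the first term is $O(b_{\max}/\sqrt n)$-subgaussian.

For (i), add the average of the bounded martingale differences $Y_t-r_wq_t$. For (ii), apply the martingale Bernstein inequality to $Y_t\mathbf 1\{I_t=i\}-w_ir_iq_t$, whose conditional variance is at most $w_i(\rho+T^{-2})$.
\end{proof}

\section{Appendix for Section~\ref{sec:general}}

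\begin{proof}[Proof of Lemma~\ref{lem:gain}]
Rewards are nondecreasing in the initial state, with slope at most $1/\lambda$. So
\[
W(n)+W(m)\le W(n+m)\le W(n)+W(m)+1/\lambda.
\]
By Fekete's lemma, $G=\lim W(n)/n$ exists and $nG-1/\lambda\le W(n)\le nG$. The convergence is uniform in $\theta$, so $G$ is continuous. Now $\OPT\le W(T)+1/\lambda$. The first $n$ pulls of $\pi_\theta$ earn at least $W(T)-W(T-n)-1/\lambda\ge nG-2/\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Every hold below lasts $L+\lceil\sqrt T\rceil$ rounds, and we apply Lemma~\ref{lem:hold}(ii) to it.

For each $j$, hold the average $w^j$ of $e_j$ and the uniform mixture. This estimates all the numbers $r_ib_{w^j}$ to within $O(\sqrt{\rho K\iota}\,T^{-1/4})\le\rho/8$. One of these numbers is at least $\rho/2$. So the pair $(i^\circ,w^\circ)$ with the largest estimate has $r_{i^\circ}b_{w^\circ}\ge\rho/4$. Put $u_i=r_ib_{w^\circ}$ and $v_j=b_j/b_{w^\circ}\le4$. Let $\hat u_i$ be the estimate of $u_i$, clipped to $[0,1]$.

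Next hold $(e_{i^\circ}+e_j)/2$ for each $j$, including $j=i^\circ$. This estimates $r_{i^\circ}(b_{i^\circ}+b_j)/2$, and hence every $r_{i^\circ}b_j$, to within $O(\sqrt{\rho\iota}\,T^{-1/4})\le\rho/8$. By averaging, the same holds for $r_{i^\circ}b_{w^\circ}$. Let $\hat v_j$ be the ratio of the estimates of $r_{i^\circ}b_j$ and $r_{i^\circ}b_{w^\circ}$, clipped to $[0,4]$. Then $|\hat v_j-v_j|\lesssim\sqrt{\iota/\rho}\,T^{-1/4}$.

With $v'=v-\hat v$, the left side of~\eqref{eq:linear} equals $|u_i-\hat u_i|\,|v_j-\hat v_j|\lesssim\iota\sqrt{K/T}$.
\end{proof}

\section{Appendix for Section~\ref{sec:slow}}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $w_t$ be the mixture used in round $t$, and let $\bar q_t=q((t-1)\gamma)$. Solving the state equation gives $\bar q_{t+1}=(1-\lambda)\bar q_t+\lambda b_{w_t}$. Within a round, $q$ moves by $O(\lambda)$, and the weights defining $w_t$ are uniform up to a factor $1+O(\lambda)$. So $\sum_tr_{w_t}\bar q_t=J/\gamma+O(\lambda T)$. For a sequence of arms $q_t=\bar q_t$, and for a fixed control $\E q_t=\bar q_t$. This proves the first two claims.

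In general, $q_t-\bar q_t=\lambda\sum_{s<t}(1-\lambda)^{t-1-s}(b_{I_s}-b_{w_s})$. By Azuma's inequality, with high probability this is $O(\lambda\sqrt{N\iota})$ for all $t$. Inside a batch that starts in round $s$, its conditional expectation given the start of the batch is $(1-\lambda)^{t-s}(q_s-\bar q_s)$. So each batch changes the expected reward by $O(\lambda N\sqrt{N\iota})=O(\sqrt{T\iota})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
(a) The price rises, possibly pauses, and then falls. Each arm is active on an interval of prices. Every mixture played has $r_w\ge r^\star\ge\rmax/2$.

(b) A tail of a regular path is regular. For fixed $y$, the duration without a pause is $\int_{-1}^{\xi_0}d\xi/((1-\xi)\psi)$. This is continuous in the level, by dominated convergence, and it vanishes at $H=\rmax y$. So we can reach every shorter duration by first shrinking the pause and then raising the level.

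Now let $y>b^\star$. At $\xi=0$ the state tends to $b^\star$ as $H\downarrow g$, so $\xi_0>0$ for levels near $g$. If $g$ is a level, pausing gives arbitrarily long durations. If not, some arm active on $(0,\kappa^\star)$ has $r_ib_i=g$. By~\eqref{eq:tangent} and the AM--GM inequality, $(r_i,b_i)=(r^\star,b^\star)$, so this arm stays active up to $\kappa^\star$. Hence $\psi\to|\xi|$ on a neighborhood of $\xi=0$ as $H\downarrow g$. By Fatou's lemma, the duration tends to infinity.

(c) Since $H\ge g$ and $h\le2r^\star$, Equation~\eqref{eq:curve} gives $y\ge b^\star/(1-\xi_0)$. If $\xi_0<0$, then $\psi\ge|\xi|$ gives $S\le\log(1/|\xi_0|)$. In either case $y\ge b^\star-e^{-S}$.

Suppose a regular path from $y$ has level $H\ge g+1/T$. Since $H\le\rmax y\le2$, we have $\psi^2\ge1-g/H\ge1/(2T)$. Also $1-\xi_0=2H/(H+p(0)y)\ge1/(2T)$. So its duration is at most
\[
\int_{-1}^{1-1/(2T)}\frac{d\xi}{(1-\xi)\max\{|\xi|,(2T)^{-1/2}\}}=O(\iota).
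\]
Thus, for large $C_0$, the path for $(y,s)$ has $H\le g+1/T$ whenever $s\in[S_1,S]$. It ends at state $H/\rmax$, so it earns at most $\delta e^\delta H$ in its last $\delta$ units of time. Therefore $U(y,s)\le U(y,s-\delta)+\delta e^\delta(g+1/T)$. Sum this over a partition of $[S_1,S]$ and let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:elim}]
Every state is at least $1-\mu$. An optimal sequence uses only arms with $r_i\ge\rmax-2\mu$. This is vacuous for $\mu\ge1/2$. For $\mu<1/2$, replacing any other arm by an arm with reward $\rmax$ gains more than $\mu$ at once and loses at most $\mu$ later.

By Azuma's inequality, after $n$ passes every survivor has $\hat r_i\in[r_i-\mu-c_n,\,r_i+c_n]$. So no arm with $r_i\ge\rmax-2\mu$ is dropped, and every arm that is kept has $r_i\ge\rmax-4\mu-4c_n$. Summing over the pulls and applying Cauchy--Schwarz gives the bound on the loss.

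For the stated $T_0$, at least $\lambda^{-2/3}$ passes are completed, and all states are at least $1-\lambda T_0=1-O(K\lambda^{1/3})$. The last two claims follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:burst}]
Condition on the start of the test. Let $\omega=(1-\lambda)^\ell\ge1/2$ and $c=\frac1\ell\sum_{t=0}^{\ell-1}(1-\lambda)^t\in[\omega,1]$. Consider one of the two holds, with expected initial state $z$ and expected final state $z'=b_w+\omega^2(z-b_w)$. The average rewards over its two halves have expectations
\[
a_1=r_w\big(b_w+c(z-b_w)\big),\qquad a_2=r_w\big(b_w+c\omega(z-b_w)\big).
\]
Therefore
\[
r_wz=a_1+\frac{1-c}{c(1-\omega)}(a_1-a_2),\qquad r_wz'=a_2-\frac{\omega(c-\omega)}{c(1-\omega)}(a_1-a_2),
\]
and both fractions lie in $[0,2]$.

By Hoeffding's inequality, every state in the test is within $O(\lambda\sqrt{\ell\iota})=O(\sqrt{\iota/\ell})$ of its expectation. Together with Azuma's inequality for $Y_t-r_wq_t$, this shows that each half-average is within $O(\sqrt{\iota/\ell})$ of its expectation. So we can estimate $r_wz_-$ and $r_wz_+$ to this accuracy, where $z_-$ and $z_+$ are the expected states just before and just after the burst. Finally,
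\[
r_wb_j=\frac{r_wz_+-(1-\lambda)^Br_wz_-}{1-(1-\lambda)^B},
\]
and the denominator is at least $\lambda B/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:finish}]
Fix $\tilde\theta\in\Theta$, and mark its quantities with tildes. If $T'\le4L$, follow its regular path for $(y,\gamma T')$. The loss is at most $4\eps\gamma T'=\gamma\cdot\tO(\eps N)$.

Assume now that $T'>4L$. Then $\mu=1$, so $|r_wb_w-\tilde r_w\tilde b_w|\le\eps$ for every mixture $w$. We prove the deterministic inequalities below for $\theta\in\Theta$, and they extend to the closure by continuity.

Suppose we insert constant pieces $w_1,\dots,w_n$ into a control, at a time when its costate is $p$. Let $z_{j-1}$ and $z_j$ be the states at the two ends of piece $j$. Since $q=b_w-\dot q$, and the rest of the control has slope $p$ in its initial state, the value increases by
\begin{equation}\label{eq:insert}
\int_{\text{inserted}}r_wb_w\,dt-\sum_{j=1}^n(r_{w_j}-p)(z_j-z_{j-1}).
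\end{equation}

\emph{Step 1: the opening and the ending.} Take the regular path of $\tilde\theta$ for $(y,\gamma L)$. Insert $\tilde w^\star$ for time $3\gamma L$, at the first moment when the state is at most $\tilde b^\star$. If there is no such moment, insert it at the end. In the first case $|z_1-z_0|\le T^{-2}$, by Lemma~\ref{lem:regular}(c). In the second case $p=0$ and $z_1\le z_0$. By~\eqref{eq:insert}, the resulting control $w^\circ$ has
\[
J_{\tilde\theta}(w^\circ;y)\ge U_{\tilde\theta}(y,\gamma L)+3\gamma L\tilde g-T^{-2}.
\]
Replacing $\tilde\theta$ by $\theta$ changes each term by $O(\eps\gamma L)$. With Lemma~\ref{lem:regular}(c), this gives
\begin{equation}\label{eq:frame}
U_\theta(y,\gamma T')\le J_\theta(w^\circ;y)+\gamma(T'-4L)g+O(\eps\gamma L+\gamma).
\end{equation}
The learner follows $w^\circ$, and inserts a search of $T'-4L$ rounds at a round boundary in the middle third of the $\tilde w^\star$ piece.

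\emph{Step 2: the search.} Let $\mathcal W$ consist of the mixtures of at most two arms, with weights that are multiples of $1/T$, for which $\tilde r_w\tilde b_w\ge\tilde g-4\eps$. The product $r_wb_w$ is maximized on an edge of the convex hull of the points $(r_i,b_i)$. So some $w\in\mathcal W$ has $r_wb_w\ge g-2/T$. Also, every $w\in\mathcal W\cup\{\tilde w^\star\}$ has $r_wb_w\ge g-6\eps$.

We run phased elimination on $\mathcal W$, using that $r_wb_w$ is linear in the vector $v(w)=ww^\top\in\mathbb R^{K^2}$. In phase $k=0,1,\dots$, choose surviving vectors $v_1,\dots,v_{2K^2}$, with repetition allowed, that maximize the determinant of $\Sigma=\sum_jv_jv_j^\top$ on the span of the survivors.

These vectors form a volumetric spanner, by the argument of~\cite{BMV}. Adding a survivor $v$ multiplies the determinant by $1+v^\top\Sigma^{-1}v$. The leverage scores of the $2K^2+1$ vectors sum to at most $K^2$, so one of them can be deleted while keeping at least half of the determinant. By maximality, $v^\top\Sigma^{-1}v\le1$. Hence $v=\sum_ja_jv_j$, where $a_j=v_j^\top\Sigma^{-1}v$ and $\|a\|_2\le1$.

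Hold each chosen mixture for $L+2^k$ rounds, and combine the averages of Lemma~\ref{lem:hold}(i) with the weights $a_j$. With high probability, this estimates every surviving $r_wb_w$ to within $\delta_k=C\sqrt{\iota2^{-k}}$. Drop the mixtures that trail the best estimate by more than $2\delta_k$. The best member of $\mathcal W$ always survives, so the mixtures of phase $k\ge1$ satisfy $g-r_wb_w\le\min\{6\eps,\,4\delta_{k-1}+2/T\}$.

Each phase is one batch, and phase $k\ge1$ begins only if $K^22^k\le T$. So there are $O(\iota)$ phases and $O(K^2\iota)$ holds, and
\begin{equation}\label{eq:static}
\sum_{t\in\text{search}}(g-r_{w_t}b_{w_t})\lesssim1+\sum_kK^2\big(\eps L+\sqrt{\iota2^k}\big)\lesssim K^2\iota\eps L+K\sqrt{\iota T}.
\end{equation}

\emph{Step 3: the cost of switching.} Suppose $r_wb_w\ge g-6\eps$. By~\eqref{eq:tangent}, $x=r_w/r^\star$ satisfies $x(2-x)\ge1-6\eps/g$, and so does $b_w/b^\star$. That is,
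\[
|r_w-r^\star|\le r^\star\sqrt{6\eps/g},\qquad|b_w-b^\star|\le b^\star\sqrt{6\eps/g}.
\]
Where the search is inserted, the costate and state of $w^\circ$ under $\theta$ are within $2T^{-2}$ of $r_{\tilde w^\star}$ and $b_{\tilde w^\star}$. Each later $z_j$ is a convex combination of that state and of values $b_w$ with $w\in\mathcal W$. Since $r^\star b^\star=g$, each term of the sum in~\eqref{eq:insert} is at most $24\eps+O(T^{-2})$ in absolute value.

The whole sum is therefore $O(K^2\iota\eps)=\gamma\cdot O(K^2\iota\eps N)$. Combining this with~\eqref{eq:insert}, \eqref{eq:frame} and~\eqref{eq:static} proves the lemma.
\end{proof}

\section{Appendix for Section~\ref{sec:lower}}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
If all $b_i=1$, the problem is an ordinary Bernoulli bandit, whose minimax regret is $\Omega(\sqrt{KT})$ for $2\le K\le T$~\cite{Auer}.

For the second term, let all $r_i=1/2$. Consider the two instances $b=(1,\frac12,\dots,\frac12)$ and $b=(\frac12,1,\dots,1)$. By~\eqref{eq:state}, a pull with $b_i=1/2$ in a round $t\le T/2$ costs exactly $\frac14(1-(1-\lambda)^{T-t})=\Omega(\mu)$. Let $m=\lfloor c\min\{T,\lambda^{-2/3}\}\rfloor$ for a small constant $c$. We may assume $m\ge1$, since otherwise the first term dominates. The KL divergence over the first $m$ rounds is $O(m(\lambda m)^2)=O(c^3)$. Every arm is costly in one of the two instances. By Pinsker's inequality, one of them has $\Omega(m)$ costly pulls in expectation.

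For the last claim, let $r=e_i$ and $b=e_j$ for a uniformly random pair $i\ne j$. Alternating $i$ and $j$ earns at least $T/2$. The learner sees only zeros unless it starts with $i$, or plays $j$ immediately followed by $i$. The probability that this ever happens is at most $1/K+T/(K(K-1))\le1/4$. So the average regret is at least $T/4=\Omega(K\sqrt T)$.
\end{proof}

\end{document}
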